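# HOW DIFFUSE CAN A STRONGLY ADMISSIBLE UNIMODAL PRIOR BE?

Claude

*Autonomous unpublished manuscript*

Eaton, Hobert, Jones and Lai proved that the improper priors $(a+\|\theta\|^2)^{-b}\,d\theta$ for a $p$-dimensional normal mean are strongly admissible when $b\ge p/2-1$ and the posterior exists. Their proof shows that an associated Markov chain is recurrent. These priors give the centered ball of radius $r$ mass $O(r^2)$. We determine how much larger this mass can be for *unimodal* priors, meaning mixtures of uniform measures on symmetric convex sets. For $2<d\le p$, a unimodal prior with mass of exact order $r^d$ and a recurrent chain exists if and only if $\lfloor d\rfloor+\lceil d\rceil<p$. Thus the critical exponent for recurrence is $2$ when $3\le p\le5$ and $\lfloor p/2\rfloor$ when $p\ge6$. When $d>4$ or $p\ge9$, the same inequality is necessary and sufficient for the existence of a strongly admissible unimodal prior with this growth. The last assertion uses a necessary condition for strong admissibility that holds in general models.

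**1. Introduction.** An improper prior is called *strongly admissible* when the posterior mean of every bounded real function of the parameter is admissible under quadratic loss. Eaton [3] showed that this property follows from the recurrence of a Markov chain built from the model and the prior. Eaton, Hobert, Jones and Lai [6] made the criterion usable in high dimensions by reducing the chain to one on the half line. For a normal mean $\theta$, their reduction keeps only $\|\theta\|^2$. This paper asks how far their conclusion can be improved by using the direction of $\theta$ as well.

EXAMPLE 1.1. Let $X\sim N_p(\theta,I_p)$ with $p\ge3$, let $B_r$ be the closed ball of radius $r$ about the origin, and put
$$\nu_{a,b}(d\theta)=(a+\|\theta\|^2)^{-b}\,d\theta,\qquad a\ge0,\quad 0\le b<p/2 .$$
Then $\nu_{a,b}(B_r)$ has order $r^d$, where $d=p-2b$. Theorem 5.1 of [6] gives strong admissibility for $b\ge p/2-1$, that is, for $d\le2$.

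Now keep the distribution that $\nu_{a,b}$ assigns to $\|\theta\|^2$, but rearrange the mass on each sphere. Without a restriction on shape, every $b$ can be made to give a recurrent chain, simply by breaking the support into distant pieces (Remark 5.2). We therefore require the new prior to be unimodal about the origin, in the sense of Definition 2.1. This class contains the densities with symmetric convex upper level sets. It also contains the hierarchical priors $\theta\mid\Sigma\sim N_p(0,\Sigma)$, with any mixing measure for $\Sigma$ that gives balls finite mass.

Suppose $b<p/2-1$. We prove that a unimodal rearrangement with a recurrent chain exists exactly when
$$p\ge6\text{ is even and }b>\frac p4,\qquad\text{or}\qquad p\ge7\text{ is odd and }b\ge\frac{p+1}4. \tag{1}$$
For $p\ge9$, condition (1) is also necessary and sufficient for the existence of a strongly admissible unimodal rearrangement. In dimension ten, for instance, the condition $b\ge4$ of [6] can be relaxed to $b>5/2$, and no further. For $p\le8$, our lower bound on recurrence is complete, but we rule out strong admissibility only when $d>4$.

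Eaton, Hobert and Jones [5] treated bounded perturbations of recurrent priors, and Shea and Jones [13] enlarged the class of estimands for $b=p/2$. Neither extension takes the priors of [6] beyond quadratic growth. For the diffusion that governs estimation of $\theta$ itself, Brown [2] gave radial tests for recurrence and transience. The closest recent work is that of Roshka [12]. It shows that the growth of balls decides recurrence of Brown's diffusion when the marginal is doubling and satisfies a Poincaré inequality, and it gives a nonspherical recurrent example outside that class. That fast growth alone does not force transience is classical; see [7]. Our lower bounds assume neither a Poincaré inequality nor a bounded drift. They rest on the fact that two large symmetric convex sets must have a large intersection.

Section 2 contains definitions and the results that we need from [3, 4]. Eaton's condition says that the integrated posterior variance of suitable cutoff functions can be made small. In Section 3 we show that strong admissibility requires the same of the integrated *squared* posterior variance. Section 4 provides lower bounds for both integrals, by means of random paths through intersections of convex sets. Section 5 contains the main theorem, together with a result for priors whose growth is bounded only from below. Three technical lemmas are proved in the Appendix.

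**2. Background.**

2.1. *Strong admissibility.* Let $P(dx|\theta)$ be a model with Polish sample space and Polish parameter space $\Theta$. Let $\nu$ be a $\sigma$-finite prior whose marginal $M(dx)=\int P(dx|\theta)\nu(d\theta)$ is $\sigma$-finite. The formal posterior is a Markov kernel $Q$ satisfying
$$P(dx|\theta)\nu(d\theta)=Q(d\theta|x)M(dx). \tag{2}$$
For bounded measurable $h$, write $\hat h(x)$ and $v_h(x)$ for the mean and variance of $h$ under $Q(\cdot|x)$.

An estimator $\delta$ of $\phi(\theta)$ has risk $E_\theta(\delta(X)-\phi(\theta))^2$. It is *almost-$\nu$-admissible* if no estimator has risk at most as large at every $\theta$ and smaller on a set of positive $\nu$-measure. The prior is *strongly admissible* if $\hat\phi$ is almost-$\nu$-admissible for every bounded measurable real $\phi$.

2.2. *Recurrence.* Eaton's chain has transition function $R(d\eta|\theta)=\int Q(d\eta|x)P(dx|\theta)$. A set $A$ is *$\nu$-proper* if $0<\nu(A)<\infty$. We call the chain *recurrent* if, for each $\nu$-proper $A$, it returns to $A$ with probability one from $\nu$-almost every point of $A$. This is local-$\nu$-recurrence in the terminology of [6].

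Let $V(A)$ be the set of bounded $h\in L_2(\nu)$ with $h\ge I_A$. For $q\in\{2,4\}$, define
$$D_q(h)=\Big(\int v_h^{q/2}\,dM\Big)^{1/q},\qquad \kappa_q(A)=\inf_{h\in V(A)}D_q(h).$$
Each $D_q$ is a seminorm, finite on bounded members of $L_2(\nu)$. By (2),
$$D_2(h)^2=\tfrac12\iint(h(\theta)-h(\eta))^2R(d\eta|\theta)\nu(d\theta)$$
is the Dirichlet form of the chain. The next result is due to Eaton [3, 4]; see Theorems 2.1, 2.2 and 2.4 of [6].

THEOREM 2.1. *The following are equivalent:* (i) *the chain is recurrent;* (ii) *$\kappa_2(A)=0$ for every $\nu$-proper $A$;* (iii) *$\kappa_2(A_n)=0$ along an increasing sequence of $\nu$-proper sets with union $\Theta$. Each implies that $\nu$ is strongly admissible.*

We use it through a standard consequence.

LEMMA 2.1. *Let $\Theta=\mathbb R^p$, and let $B_r$ be $\nu$-proper for $r\ge1$. Suppose $h_j\in L_2(\nu)$ takes values in $[0,1]$ and equals $1$ on $B_{s_j}$, where $s_j\to\infty$. If $\sup_jD_2(h_j)<\infty$, then the chain is recurrent.*

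PROOF. The functions $h_j(\theta)-h_j(\eta)$ are bounded in $L_2(R(d\eta|\theta)\nu(d\theta))$ and tend to zero pointwise, hence weakly. By Mazur's lemma, every tail of $(h_j)$ has convex combinations with arbitrarily small $D_2$. Thus $\kappa_2(B_r)=0$ for all $r\ge1$. □

2.3. *Unimodal priors.* Let $\mathcal K$ be the class of nonempty closed convex sets $K=-K$ in $\mathbb R^p$, with the Borel structure of the Fell topology. Let $\ell_K$ be Lebesgue measure on the linear span of $K$, restricted to $K$. We write $|K|$ for $p$-dimensional volume.

DEFINITION 2.1. A prior is *unimodal* if $0<\nu(B_1)<\infty$ and $\nu=\int\ell_K\,\lambda(dK)$ for a $\sigma$-finite measure $\lambda$ on $\mathcal K$. A prior has *growth exponent* $d$ if $\nu(B_r)\asymp r^d$ for $r\ge1$.

This is the $\sigma$-finite version of the unimodality of Kanter [10], which extends that of Anderson [1]. The notation $\asymp$ means that the ratio lies between two positive constants. Constants $c,C$ may depend on the dimension, the prior and fixed exponents. They never depend on a radius or on the function $h$.

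**3. A necessary condition for strong admissibility.** In this section the model is arbitrary, subject to Section 2.1. The quantity $\kappa_4$ is a nonlocal analog of the nonlinear capacities studied, for example, in [14].

THEOREM 3.1. *Suppose $\kappa_4(A)>0$ for some $\nu$-proper set $A$. Then $\nu$ is not strongly admissible. In fact, there is a measurable $\psi:\Theta\to[0,1]$ such that the posterior mean of $\psi^2$ is dominated by the plug-in estimator $(\hat\psi)^2$.*

PROOF. Put $\kappa=\kappa_4(A)$. Truncation at $1$ does not increase variances, so there are $h_n\in V(A)$ with $h_n\le1$ and $D_4(h_n)\to\kappa$. Apply weak compactness and Mazur's lemma in $L_2$ of a probability measure equivalent to $\nu$. After passing to convex combinations and a subsequence, we may assume that $h_n\to h$ almost everywhere, with $0\le h\le1$.

Squaring the identity $v_{(f+g)/2}+v_{(f-g)/2}=(v_f+v_g)/2$ and using the convexity of $V(A)$ gives
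$$D_4\Big(\frac{h_n-h_l}2\Big)^4\le\frac{D_4(h_n)^4+D_4(h_l)^4}2-\kappa^4\longrightarrow0\qquad(n,l\to\infty).$$
By (2), $h_l\to h$ almost surely under $Q(\cdot|x)$ for $M$-almost every $x$. Fatou's lemma therefore yields $D_4(h_n-h)\to0$. Consequently $D_4(h)=\kappa$, and $D_4(h+\varepsilon I_F)\ge\kappa$ whenever $\varepsilon>0$ and $\nu(F)<\infty$.

Write $v=v_h$. The function $D_4(h+\varepsilon I_F)^4$ is a polynomial in $\varepsilon$, and its linear coefficient must be nonnegative. By (2), this says
$$0\le\int v(x)\operatorname{Cov}(h,I_F|x)\,M(dx)=\int_F\Lambda\,d\nu,$$
where
$$\Lambda(\theta)=E_\theta\big[v(X)\{h(\theta)-\hat h(X)\}\big].$$
Hence $Z_0=\{\Lambda<0\}$ is $\nu$-null.

Domination is required at every parameter value, so we must deal with this null set. Put $Z_{i+1}=Z_i\cup\{\theta:R(Z_i|\theta)>0\}$ and $Z=\bigcup_iZ_i$. Since $\nu$ is invariant for $R$, the set $Z$ is null. Also $R(Z|\theta)=0$ for $\theta\notin Z$. Redefine $h$ to be $1$ on $Z$. This changes neither $D_4(h)$ nor the values of $\Lambda$ off $Z$. With $\psi=1-h$, we now have $\psi\Lambda\ge0$ everywhere.

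The posterior mean of $\psi^2$ is $(\hat\psi)^2+v$. Since $y^2-z^2\ge2z(y-z)$, its risk exceeds that of $(\hat\psi)^2$ by
$$E_\theta\big[v^2+2v\{(\hat\psi)^2-\psi(\theta)^2\}\big]\ge E_\theta v^2+4\psi(\theta)\Lambda(\theta)\ge E_\theta v^2 .$$
The last expression is nonnegative, and its $\nu$-integral is $\kappa^4>0$. □

**4. Paths through convex sets.** From now on $X\sim N_p(\theta,I_p)$, $\gamma$ is the standard normal density, and $m=\gamma*\nu$ is the marginal density. In this section $\nu$ is unimodal, $q\in\{2,4\}$ and $\varepsilon\in(0,1)$ are fixed, and $h$ is bounded and measurable. We bound changes in $\hat h$ along random paths. This is a form of the flow method for transience; compare [11].

4.1. *Preliminary estimates.* Write $B(z,u)=z+B_u$. For $K,L\in\mathcal K$, we have
$$\ell_K(sL)\le s^p\ell_K(L)\quad(s\ge1),\qquad \ell_K(z+L)\le2^p\ell_K(L), \tag{3}$$
$$\ell_K(B_u)\le2^p\ell_K(B(z,s+u))\qquad\text{if }z\in\tfrac12K+B_s. \tag{4}$$
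The first inequality follows from $K\cap sL\subseteq s(K\cap L)$. For the second, fix $y_0\in K\cap(z+L)$ and note that $y\mapsto(y-y_0)/2$ maps this set into $K\cap L$. For (4), choose $y_0\in K$ with $\|z-y_0/2\|\le s$ and apply $y\mapsto(y+y_0)/2$ to $K\cap B_u$.

Let $\sigma_i=\sigma_i(K)$ be the supremum of the radii of centered $i$-dimensional Euclidean discs contained in $K$. Thus $\infty\ge\sigma_1\ge\dots\ge\sigma_p$, and for an ellipsoid these are the semiaxes. John's theorem [9] places every symmetric convex body between an ellipsoid and its dilate by $\sqrt p$. Applied to $K\cap B_r$, for $K$ with nonempty interior, it gives
$$|K\cap B_r|\asymp w_K(r):=\prod_{i=1}^p\min\{r,\sigma_i(K)\}, \tag{5}$$
with constants depending only on $p$.

The next three lemmas are proved in the Appendix.

LEMMA 4.1. *The marginal $m$ is bounded. There is a finite measure $\mu$ on $\{K\in\mathcal K:K\supseteq B_1\}$ such that*
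$$\int I_K(x)\,\mu(dK)\le m(x)\quad\text{for all }x,\qquad \int w_K(r)\,\mu(dK)\asymp\nu(B_r)\quad\text{for }r\ge1 .$$

LEMMA 4.2. *Let $K,L\in\mathcal K$ have nonempty interior and lie in $B_r$. For $0<t\le1$,*
$$\frac{|L\cap tK|}{|L\cap K|}\le C\,\frac{|L\cap B_{tr}|}{|L|},$$
*where $C$ depends only on $p$.*

LEMMA 4.3. *Let $u\ge1$ and $m_u(z)=\max_{B(z,3u)}m$. If $\|x'-x\|\le2u$ and $z_\tau=x+\tau(x'-x)$, then*
$$|\hat h(x')-\hat h(x)|^q\le Cu^q\int_0^1v_h(z_\tau)^{q/2}\,m_u(z_\tau)^{-\varepsilon}\,d\tau .$$

4.2. *Layers.*

DEFINITION 4.1. A *layer* of radius $r$ and weight $W>0$ is a random set $K\in\mathcal K$ such that $B_1\subseteq K\subseteq B_r$ and
$$W\,E\big[I_K(x)/|K|\big]\le m(x)\qquad\text{for all }x. \tag{6}$$
Its *profile* is $F_K(u)=W\,E[\,|K\cap B_u|/|K|\,]$. We write $\hat h[K]=E[\,|K|^{-1}\int_K\hat h(x)\,dx\,]$.

Layers are obtained from Lemma 4.1 as follows. Suppose $r\ge1$, $0\le f(K)\le w_K(r)$ and $\int f\,d\mu>0$. Draw $H$ from the probability measure proportional to $f\,d\mu$. By (5),
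$$H\cap B_r\text{ is a layer of weight }c\int f\,d\mu . \tag{7}$$
Any smaller positive weight may also be used.

Our first estimate moves outward within one random set.

PROPOSITION 4.1. *If $K$ is a layer of radius $2r$ and weight $W$, where $r\ge1$, then*
$$|\hat h[K]-\hat h[K\cap B_r]|\le CrW^{-1/q}D_q(h).$$

PROOF. Given $K$, take independent uniform points in $K$ and in $K\cap B_r$. Any fixed convex combination of them lies in $K$. One of its coefficients is at least $1/2$, so its conditional density is at most $2^p/|K\cap B_r|\le4^p/|K|$. By (6), its unconditional density is at most $4^pm/W$. Apply Lemma 4.3 with $u=2r$ and take expectations, noting that $m_u\ge m(0)>0$ on $B_{2r}$. □

The main estimate moves from one random set to another through their intersection.

PROPOSITION 4.2. *Let $K$ and $L$ be layers of radius $r=2^n$, with weights $W_K$ and $W_L$. Then*
$$|\hat h[K]-\hat h[L]|\le C\Big(\frac{r^p}{W_KW_L}\Big)^{1/q}\sum_{u=1,2,4,\dots,r}u\Big(\frac{F_K(u)+F_L(u)}{u^p}\Big)^{(1-\varepsilon)/q}D_q(h).$$

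PROOF. Take $K$ and $L$ independent. Given these sets, let $U$ and $Y$ be independent and uniform on $K$ and $K\cap L$, respectively. Put
$$Z_t=tU+(1-t)Y/2,\qquad0\le t\le1 .$$
Divide $[0,1]$ into $J_1=[0,1/r]$ and $J_u=[u/(2r),u/r]$ for $u=2,4,\dots,r$. As $t$ runs over $J_u$, the point $Z_t$ traces a segment of length at most $2u$ inside $K\cap(\frac12L+B_{2u})$.

Fix $t\in J_u$ with $t>0$. The conditional density of $Z_t$ at $z$ is
$$\frac{|A_z|}{t^p|K|\,|K\cap L|},\qquad A_z=\{y\in K\cap L:z-(1-t)y/2\in tK\}.$$
If $t\le1/2$, then $A_z$ lies in the intersection of $L$ with a translate of $4tK$. If $t>1/2$, then $A_z\subseteq L\cap2tK$. In either case (3) gives $|A_z|\le8^p|L\cap tK|$. Moreover,
$$t^{-p}|L\cap B_{tr}|\le(2r/u)^p|L\cap B_u|,$$
where for $u=1$ we use $B_1\subseteq L$. By Lemma 4.2, the conditional density is therefore at most
$$C\Big(\frac ru\Big)^p\cdot\frac{I_K(z)}{|K|}\cdot\frac{|L\cap B_u|\,I(z\in\frac12L+B_{2u})}{|L|}.$$

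The second factor has expectation at most $m(z)/W_K$. The third factor is independent of it and has expectation at most $F_L(u)/W_L$. By (4) and (6), this last expectation is also at most
$$2^pE\frac{|L\cap B(z,3u)|}{|L|}\le\frac{Cu^pm_u(z)}{W_L}.$$
Taking a geometric mean of the two bounds, we find that the unconditional density of $Z_t$ is at most
$$C\frac{r^p}{W_KW_L}\Big(\frac{F_L(u)}{u^p}\Big)^{1-\varepsilon}m_u(z)^\varepsilon\,m(z).$$
If $t'$ and $t''$ are the endpoints of $J_u$, Lemma 4.3 now gives
$$E|\hat h(Z_{t''})-\hat h(Z_{t'})|^q\le Cu^q\frac{r^p}{W_KW_L}\Big(\frac{F_L(u)}{u^p}\Big)^{1-\varepsilon}D_q(h)^q .$$
Take $q$th roots and sum over $u$ to bound $|\hat h[K]-E\hat h(Y/2)|$. The law of $Y$ is unchanged when $K$ and $L$ are interchanged, so the same argument bounds $|\hat h[L]-E\hat h(Y/2)|$. □

We say that a step from one layer to another *costs* at most $\omega$ if the two averages of $\hat h$ differ by at most $\omega D_q(h)$ for every $h$.

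PROPOSITION 4.3. *Suppose there is a sequence of layers that starts at $B_1$, whose weights tend to infinity, and whose steps have summable costs. Then $\kappa_q(B_1)>0$.*

PROOF. Let $h\in V(B_1)$. For a layer $K$ of weight $W$, (6) and (2) give
$$\hat h[K]^2\le W^{-1}\int\hat h^2\,dM\le W^{-1}\int h^2\,d\nu .$$
So the averages tend to zero along the sequence, and $\hat h[B_1]\le CD_q(h)$. On the other hand, $\hat h[B_1]\ge|B_1|^{-1}\int_{B_1}Q(B_1|x)\,dx$, a positive number that does not depend on $h$. □

**5. Unimodal priors for the multivariate normal mean.** We can now answer the question of Example 1.1.

THEOREM 5.1. *Let $X\sim N_p(\theta,I_p)$ with $p\ge3$, and let $2<d\le p$.*

(A) *Suppose $\lfloor d\rfloor+\lceil d\rceil<p$. Let $a\ge0$ and $b=(p-d)/2$. There is a unimodal prior that gives $\|\theta\|^2$ the same distribution as $\nu_{a,b}$ and whose chain is recurrent. In particular, it has growth exponent $d$ and is strongly admissible. Its density is positive, and is continuous except at the origin when $a=0$.*

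(B) *Suppose $\lfloor d\rfloor+\lceil d\rceil\ge p$. Then no unimodal prior with growth exponent $d$ has a recurrent chain. If also $d>4$, which is automatic when $p\ge9$, then no such prior is strongly admissible.*

The hypothesis of (A) reads $d<p/2$ for even $p$ and $d\le(p-1)/2$ for odd $p$. This gives (1).

5.1. *The construction.* The prior is concentrated near two subspaces, which take turns carrying the required mass.

PROOF OF THEOREM 5.1(A). Put $k=\lfloor d\rfloor+1$, so that $k>d$ and $3\le k<p$. The hypothesis implies that
$$2k\le p,\qquad\text{or}\qquad 2k=p+1\ \text{ and }\ d=k-1. \tag{8}$$
Let $\rho_1(\theta)$ and $\rho_2(\theta)$ be the distances from $\theta$ to the spans of the first $k$ and the last $k$ coordinate vectors. Put $T_i=\exp(-\alpha\rho_i^2)$, where $\alpha>0$ is chosen below.

Both functions have average $T(t)=E\exp(-\alpha t^2\xi)$ over the sphere of radius $t$, where $\xi\sim\mathrm{Beta}((p-k)/2,k/2)$. A change of variables gives
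$$t^{p-k}T(t)=c\int_0^{t^2}e^{-\alpha y}y^{(p-k)/2-1}(1-y/t^2)^{k/2-1}\,dy,$$
which increases to a finite positive limit. This monotonicity and the bound $\xi\le1$ give
$$-tT'(t)/T(t)\le\min\{p-k,\,2\alpha t^2\}.$$
Since $2b>p-k$, there is a $t_0>0$ with $2bt^2/(a+t^2)>p-k$ for $t\ge t_0$. Choose $\alpha<b/(a+t_0^2)$. Then
$$G(t)=(a+t^2)^{-b}/T(t)$$
has negative derivative on $(0,\infty)$, and $G(t)\asymp t^{d-k}$ for $t\ge1$. In particular, $G(t)\to0$. Also $G(\|\theta\|)$ is locally integrable, because $2b<p$. Hence
$$\Gamma(s)=\int\Big(\int_{B_s}\gamma(x-\theta)G(\|\theta\|)\,d\theta\Big)^{1/2}dx<\infty .$$

Set $s_0=0$ and $s_1=1$. For $j\ge1$, choose $s_{j+1}\ge2s_j$ so large that
$$G(s_{j+1})^{1/2}\,\Gamma(s_j)\le1. \tag{9}$$
Let $S_1$ be the union of the intervals $[s_j,s_{j+1})$ with $j$ odd, and $S_2$ the union of those with $j$ even. Define
$$G_i(t)=\int_{S_i\cap(t,\infty)}(-G'(y))\,dy,\qquad \pi_i(\theta)=T_i(\theta)G_i(\|\theta\|),$$
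and let $\nu$ have density $\pi=\pi_1+\pi_2$.

Each $T_i$ is a mixture of indicators of symmetric convex tubes, and each $G_i(\|\cdot\|)$ is a mixture of indicators of centered balls. So $\nu$ is unimodal. Since $G_1+G_2=G$, the average of $\pi$ over the sphere of radius $t$ is exactly $(a+t^2)^{-b}$. Positivity and continuity follow from the definitions. It remains to prove recurrence.

Fix an odd $j$. The function $G_2$ is constant on $[s_j,s_{j+1}]$, and $G_1$ is constant on $[s_{j+1},s_{j+2}]$. Therefore
$$G_2(t)\le G(s_{j+1})\ \ (t\ge s_j),\qquad G_1(t)\le G(s_{j+2})\ \ (t\ge s_{j+1}). \tag{10}$$
Split each $\pi_i$ into an inner part $\pi_i^-$ and an outer part $\pi_i^+$, cutting $\pi_1$ at radius $s_{j+1}$ and $\pi_2$ at radius $s_j$. Put
$$h_j=(\pi_1^-+\pi_2^-)/\pi,\qquad m_i^\pm=\gamma*\pi_i^\pm .$$
Then $0\le h_j\le1$, with $h_j=1$ on $B_{s_j}$ and $h_j=0$ outside $B_{s_{j+1}}$. Since $v_{h_j}\le\hat h_j(1-\hat h_j)\le\{\hat h_j(1-\hat h_j)\}^{1/2}$,
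$$D_2(h_j)^2\le\sum_{i,l=1}^2\int(m_i^-m_l^+)^{1/2}\,dx .$$
By (9) and (10), the three terms with $(i,l)\ne(1,2)$ are each at most $1$.

For the remaining term, write $s=s_{j+1}$. By (10),
$$m_2^+(x)\le G(s)(\gamma*T_2)(x)\le Cs^{d-k}e^{-c\rho_2(x)^2}.$$
The unit cube centered at $z\in\mathbb Z^p$ has $\pi_1$-mass at most $C(1+\|z\|)^{d-k}e^{-c\rho_1(z)^2}$. By subadditivity of the square root,
$$m_1^-(x)^{1/2}\le C\sum_{\|z\|\le s+\sqrt p}(1+\|z\|)^{(d-k)/2}e^{-c\rho_1(z)^2-c\|x-z\|^2}.$$
Integration in $x$ gives
$$\int(m_1^-m_2^+)^{1/2}dx\le Cs^{(d-k)/2}\sum_{\|z\|\le s+\sqrt p}(1+\|z\|)^{(d-k)/2}e^{-c\{\rho_1(z)^2+\rho_2(z)^2\}}. \tag{11}$$
In the first case of (8), $\rho_1(z)^2+\rho_2(z)^2\ge\|z\|^2$, so (11) is bounded. In the second case, $\rho_1(z)^2+\rho_2(z)^2=\|z\|^2-z_k^2$, and (11) is at most
$$Cs^{-1/2}\sum_{|n|\le s+\sqrt p}(1+|n|)^{-1/2}\le C.$$
Lemma 2.1, applied along odd $j$, completes the proof. □

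The reduction of [6] to $\|\theta\|^2$ cannot detect this recurrence.

PROPOSITION 5.1. *For the prior just constructed, the reduced chain of* [6] *associated with $\|\theta\|^2$ is not recurrent.*

PROOF. By Theorem 3.3 of [6], the Dirichlet form of the reduced chain is $D_2^2$ restricted to radial functions. Let $h(\theta)=f(\|\theta\|)$ belong to $V(B_2)$, and put $y_n=\int_n^{n+1}f(t)\,dt$. Then $y_1\ge1$, and $y_n\to0$ because $h\in L_2(\nu)$.

For each $n\ge1$, there is an $i$ with $G_i\ge G(n+2)/2$ on $(0,n+2]$. The set of $x$ with $\rho_i(x)\le1$ and $n\le\|x\|<n+1$ has volume at least $cn^{k-1}$. For such $x$, the image of $\gamma(x-\theta)\nu(d\theta)$ under the norm has density at least $cn^{d-k}$ on $[n,n+2]$. Hence $m(x)v_h(x)\ge cn^{d-k}(y_n-y_{n+1})^2$. By the Cauchy–Schwarz inequality,
$$D_2(h)^2\ge c\sum_{n\ge1}n^{d-1}(y_n-y_{n+1})^2\ge c\Big(\sum_{n\ge1}n^{1-d}\Big)^{-1}>0 .$$
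Now apply Theorem 2.1 to the reduced model. □

REMARK 5.1. For $\nu_{a,b}$ itself, $m\ge cr^{-2b}$ on $B_r$ when $r\ge1$. So $B_r$ is a layer of weight $cr^d$, and Propositions 4.1 and 4.3 give $\kappa_q(B_1)>0$ for $d>q$. Taking $p\ge10$ and $4<d<5$, we obtain two unimodal priors with the same distribution of $\|\theta\|^2$, exactly one of which is strongly admissible.

REMARK 5.2. Part (B) needs a restriction on shape. For any $0\le b<p/2$, move the mass that $\nu_{a,b}$ gives to $2^j<\|\theta\|\le2^{j+1}$ onto the first or second coordinate axis, according to the parity of $j$, while preserving the norm. The masses inside and outside $B_{2^j}$ are then at distance at least $2^{j-1}$. Gaussian tails and polynomial growth give $D_2(I_{B_{2^j}})\to0$, so the chain is recurrent.

5.2. *The lower bound.*

PROOF OF THEOREM 5.1(B). Let $\nu$ be unimodal with growth exponent $d$. By Theorems 2.1 and 3.1, it is enough to show that $\kappa_q(B_1)>0$ whenever $q\in\{2,4\}$ and $d>q$. In this proof, put $k=\lceil d\rceil$.

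We first show that a fixed fraction of the mass at each scale comes from sets with $k$ long axes. Precisely, there is a $c_0>0$ such that
$$\int_{\sigma_k\ge r}w_K(r)\,\mu(dK)\ge c_0r^d\qquad(r\ge1). \tag{12}$$
Let $A\ge1$. If $s\le r$ and $s\le\sigma_k<2s$, then $w_K(Ar)\le2^p(Ar/s)^{k-1}w_K(s)$. Sum over $s=1,2,4,\dots$ with $s\le r$. Lemma 4.1 and the inequality $d>k-1$ give
$$\int_{\sigma_k<r}w_K(Ar)\,\mu(dK)\le C(Ar)^{k-1}\sum_ss^{d-k+1}\le CA^{k-1}r^d,$$
with $C$ independent of $A$. The integral over all $K$ is at least $cA^dr^d$. Fixing a large $A$ and using $w_K(r)\ge A^{-p}w_K(Ar)$ proves (12).

The hypothesis of (B) leaves two cases.

*Case 1: $d+k>p$.* For $r=2^n$, $n\ge0$, apply (7) with $f(K)=w_K(r)I(\sigma_k\ge r)$. By (12), this gives a layer $K_n$ of weight $cr^d$, and $K_0=B_1$. By (5), its profile is at most $Cr^{d-k}u^k$ for $u\ge1$.

Apply Proposition 4.2 to $K_n$ and $K_{n+1}$, with radius $2r$. The cost is at most
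$$Cr^{(p-2d)/q}\sum_{u=1,2,\dots,2r}u\,(r^{d-k}u^{k-p})^{(1-\varepsilon)/q}\le Cr^{p\varepsilon/q}\sum_{u=1,2,\dots,2r}u\,(r^{p-d-k}u^{k-p})^{1/q},$$
where $u$ runs over powers of $2$ and we used $r^{d-k}u^{k-p}\ge cr^{-p}$. The last summand is a power of $u$, so it is largest at an endpoint. The cost is therefore at most
$$C(n+2)\,r^{p\varepsilon/q}\max\{r^{(p-d-k)/q},\,r^{(q-d)/q}\}.$$
This is summable in $n$ if $p\varepsilon<\min\{d+k-p,\,d-q\}$. Proposition 4.3 applies.

*Case 2: $d=k=p/2$.* The preceding bound is no longer summable. We therefore stay in one random set for as long as possible, and arrange that each new set is thicker in a further direction.

Put $e_K(r)=\prod_{i>d}\min\{r,\sigma_i\}$. By (12),
$$\int_{\sigma_d\ge r}e_K(r)\,\mu(dK)\ge c_0 . \tag{13}$$
Let $\beta_j=c_0/\{j(j+1)\}$, $r_0=1/2$ and $r_1=1$. We construct increasing powers of two $r_j$ such that
$$\int_{\sigma_{d+1}\le r_{j-1},\ \sigma_d\ge r_j}e_K(r_j)\,\mu(dK)\le\sum_{1\le i<j}\beta_i . \tag{14}$$
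For $j=1$ the domain of integration is empty, since all the sets contain $B_1$. Given (14), define
$$\Phi_j(r)=\int_{\sigma_{d+1}>r_{j-1},\ \sigma_d\ge r}e_K(r_j)\,\mu(dK).$$
This function is finite and nonincreasing. By (13) and (14), $\Phi_j(r_j)\ge c_0/j\ge\beta_j$. Let $r_{j+1}$ be the smallest power of two at which $\Phi_j<\beta_j$, so that $r_{j+1}\ge2r_j$. If there is none, set $r_{j+1}=\infty$ and stop. Otherwise (14) holds for $j+1$. Indeed, $e_K(r_{j+1})=e_K(r_j)$ when $\sigma_{d+1}\le r_j$, and the sets with $r_{j-1}<\sigma_{d+1}\le r_j$ contribute at most $\Phi_j(r_{j+1})<\beta_j$.

Draw $H_j$ from the probability measure proportional to
$$e_K(r_j)\,I(\sigma_{d+1}>r_{j-1},\ \sigma_d\ge r_{j+1}/2)\,\mu(dK).$$
The total mass of this measure is at least $\beta_j$; when $r_{j+1}=\infty$, use dominated convergence. For finite $r\in[r_j,r_{j+1}]$, we have $w_{H_j}(r)\ge(r/2)^de_{H_j}(r_j)$. Thus, by (7), $H_j\cap B_r$ is a layer of weight $c\beta_jr^d$. For $1\le u\le r$,
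$$\frac{w_{H_j}(u)}{w_{H_j}(r)}\le\Big(\frac{2u}r\Big)^d\min\Big\{1,\frac u{r_{j-1}}\Big\},$$
so the profile of this layer is at most $Cu^{d+1/2}r_{j-1}^{-1/2}$.

Start at $H_1\cap B_1=B_1$. Within $H_j$, double the radius until it reaches $r_{j+1}$, and then pass to $H_{j+1}$ at the same radius. While $H_j$ is in use at radius $r$, we have $j\le1+\log_2r$. Hence the weights tend to infinity. By Proposition 4.1, the doubling from $r$ to $2r$ costs at most
$$Cr^{1-d/q}(1+\log_2r)^{2/q},$$
and these costs are summable.

Since $p=2d$, Proposition 4.2 bounds the cost of passing from $H_j$ to $H_{j+1}$ by
$$Cj^{4/q}\,r_{j-1}^{-(1-\varepsilon)/(2q)}\sum_{u=1,2,4,\dots}u^{\,1-(d-1/2)(1-\varepsilon)/q}.$$
Here $d$ is an integer greater than $q$, so $d-1/2>q$ and the series converges for small $\varepsilon$. Finally $r_{j-1}\ge2^{j-2}$, so these costs are summable in $j$. Proposition 4.3 completes the proof. □

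REMARK 5.3. When $d\le4$, the proof of (B) does not decide strong admissibility. It does show, throughout case (B), that the formal Bayes estimator of $\theta$ is inadmissible under quadratic loss. By Theorems 4.3.1 and 5.1.1 of [2], this follows if $\int\|\nabla f\|^2m\,dx$ is bounded away from zero over smooth compactly supported $f$ with $f\ge1$ on $B_1$. For such $f$, the function $h(\theta)=E_\theta|f(X)|$ is bounded, lies in $L_2(\nu)$, and is at least $c$ on $B_1$. By (2) and the Gaussian Poincaré inequality,
$$c^2\kappa_2(B_1)^2\le D_2(h)^2\le\int\operatorname{Var}_\theta|f(X)|\,\nu(d\theta)\le\int\|\nabla f\|^2m\,dx .$$

5.3. *Growth bounded only from below.* The upper bound on $\nu(B_r)$ was used to obtain (12). Without it, the critical exponent for recurrence changes, although it remains $p/2+O(1)$.

THEOREM 5.2. *Let $X\sim N_p(\theta,I_p)$ with $p\ge3$, and consider unimodal priors satisfying $\inf_{r\ge1}r^{-d}\nu(B_r)>0$.*

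(A) *If $d<p^2/(2p-2)$, there is such a prior with a recurrent chain. It may be taken to have a bounded density that is a nonincreasing function of $\|\theta\|$.*

(B) *If $d>p^2/(2p-2)$, no such prior has a recurrent chain. If $p\ge5$ and $d>p^2/(2p-4)$, no such prior is strongly admissible.*

PROOF. For (A), let $s_0=0$, $s_1=2$ and $s_{j+1}=e^{s_j}$ for $j\ge1$. Give the prior density $a_j$ on $s_{j-1}\le\|\theta\|<s_j$, where $a_1=1$ and $a_{j+1}=s_j^{2-p}$. For $j\ge2$ and $s_j\le r\le s_{j+1}$, a weighted geometric mean gives
$$\nu(B_r)\ge c\max\{a_js_j^p,\ s_j^{2-p}r^p\}\ge c\,a_j^{(p-2)/(2p-2)}r^{p^2/(2p-2)} .$$
Since $a_j\ge(\log r)^{2-p}$, the growth condition holds.

Let $h_j$ equal $1$ on $B_{2s_j}$, vanish outside $B_{3s_j}$, and be linear in $\|\theta\|$ in between. By (2),
$$D_2(h_j)^2\le\int E_\theta\{h_j(\theta)-h_j(X)\}^2\,\nu(d\theta).$$
The integral over $B_{s_j}$ is at most $|B_{s_j}|\Pr(\chi_p^2>s_j^2)\le C$. The remainder is at most $Ca_{j+1}\int\|\nabla h_j\|^2d\theta\le C$. Now apply Lemma 2.1.

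For (B), suppose $p>q$ and $d>p^2/(2p-q)$. For $r=2^n$, apply (7) with $f(K)=w_K(r)$. The resulting layer has weight comparable to $W=\nu(B_r)$. Its profile is at most $C\min\{u^p,W\}$, because $m$ is bounded. Also $\nu(B_{2r})\le2^pW$ by (3). Choose $\varepsilon$ with $p(1-\varepsilon)>q$. By Proposition 4.2, the step to the next layer costs at most
$$C\Big(\frac{r^p}{W^2}\Big)^{1/q}\sum_{u=1,2,4,\dots}u\min\Big\{1,\frac W{u^p}\Big\}^{(1-\varepsilon)/q}\le Cr^{p/q}W^{1/p-2/q}\le Cr^{\{p^2-d(2p-q)\}/(pq)} .$$
These costs are summable, so $\kappa_q(B_1)>0$ by Proposition 4.3. The cases $q=2$ and $q=4$ give the two assertions. □

## APPENDIX: PROOFS OF THE PRELIMINARY ESTIMATES

PROOF OF LEMMA 4.1. By (3), $\nu(B(x,r))\le2^p\nu(B_r)$ for all $x$. Taking $r=1$ and summing over a lattice of small cubes shows that $m$ is bounded. The same inequality gives
$$\int_{B_r}m(x)\,dx\le2^p\nu(B_r). \tag{15}$$

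For $K\in\mathcal K$, put $K^+=\frac12K+B_1$. If $x\in K^+$, then $\ell_K(B(x,2))\ge2^{-p}\ell_K(B_1)$ by (4). Thus
$$\gamma*\ell_K\ge c_1\ell_K(B_1)I_{K^+},$$
where $c_1>0$ depends only on $p$. Let $\mu$ be the image of $c_1\ell_K(B_1)\lambda(dK)$ under $K\mapsto K^+$. This measure is finite and satisfies the first assertion. The upper bound in the second assertion follows from (5) and (15).

For the lower bound, let $r\ge1$. Scaling, Fubini's theorem and (3) give
$$2^{-p}|B_1|\,\ell_K(B_r)\le|B_1|\,\ell_{K/2}(B_r)\le\int_{K^+\cap B_{2r}}\ell_K(B(x,1))\,dx\le4^p\ell_K(B_1)\,|K^+\cap B_r| .$$
Integrate with respect to $\lambda$ and use (5). □

PROOF OF LEMMA 4.2. By John's theorem, there is an invertible linear map $A$ with $B_1\subseteq AL\subseteq B_{\sqrt p}$. For every $H\in\mathcal K$ with nonempty interior, (3) and (5) give
$$\frac{|L\cap tH|}{|L\cap H|}\asymp\prod_{i=1}^p\frac{\min\{1,t\sigma_i(AH)\}}{\min\{1,\sigma_i(AH)\}},$$
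with constants depending only on $p$. Each factor is a nondecreasing function of $\sigma_i(AH)$, and $\sigma_i(AH)$ increases with $H$. Compare $H=K$ with $H=B_r$. □

PROOF OF LEMMA 4.3. Let $\hat\theta(x)$ and $\Sigma(x)$ be the posterior mean and covariance matrix of $\theta$. Differentiation under the integral gives
$$\hat\theta(x)=x+\nabla\log m(x),\qquad\nabla\hat\theta(x)=\Sigma(x),\qquad\nabla\hat h(x)=\operatorname{Cov}(h,\theta|x).$$

Fix $m_*>\sup m$ and put $g=\{2\log(m_*/m)\}^{1/2}$. The Hessian of $\log m$ is at least $-I_p$. With $y=\nabla\log m(x)$, it follows that
$$\log m_*\ge\log m(x+y)\ge\log m(x)+\tfrac12\|y\|^2 .$$
Hence $\|\nabla\log m\|\le g$ and $\|\nabla g\|\le1$. This is the Euclidean case of a gradient estimate of Hamilton [8].

For any $z$ on the segment from $x$ to $x'$, compare with a point of $B(z,3u)$ at which $m$ is largest. Since $u\ge1$ and $m_u\le m_*$,
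$$\max\{g(x),g(x')\}\le5u+\{2\log(m_*/m_u(z))\}^{1/2}\le Cu\,m_u(z)^{-2\varepsilon/q}.$$
Writing $w=x'-x$, we obtain
$$\int_0^1w^T\Sigma(z_\tau)w\,d\tau=w^T\{\hat\theta(x')-\hat\theta(x)\}\le2u\{2u+g(x)+g(x')\}\le Cu^2\min_\tau m_u(z_\tau)^{-2\varepsilon/q}.$$
Also $|w^T\nabla\hat h|^2\le v_h\,w^T\Sigma w$. By the Cauchy–Schwarz inequality,
$$|\hat h(x')-\hat h(x)|^2\le\int_0^1v_h(z_\tau)\,d\tau\int_0^1w^T\Sigma(z_\tau)w\,d\tau\le Cu^2\int_0^1v_h(z_\tau)\,m_u(z_\tau)^{-2\varepsilon/q}\,d\tau .$$
Raise both sides to the power $q/2$ and apply Jensen's inequality. □
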